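\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfF}{\mathbf{F}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfJ}{\mathbf{J}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfP}{\mathbf{P}}
\newcommand{\bfQ}{\mathbf{Q}}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\bfTh}{\mathbf{\Theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Discrete and Hybrid Stochastic Contraction\\ by a Change of Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Pham's contraction theorem for hybrid
resetting stochastic systems. The setting is the original one: a
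state-independent metric, a constant dwell-time $\tau$, independent
noises of bounded intensity, resets with contraction rate $0<\beta<1$,
and a continuous part with rate $\lambda$. If
$\beta e^{-2\lambda\tau}<1$, the mean square distance between two
trajectories is at most a constant plus an exponentially decaying
multiple of its initial value. Dividing the metric by the noise-free
decay factor removes both rates, and the contributions of the noise
then simply add up. The proof needs no Gronwall lemma and no discussion
of the sign of $\lambda$, and it gives the smallest possible constant.
For $\lambda>0$ this constant is at most the original one. For
$\lambda\leq0$ it replaces two constants that we show to be too small
for some parameter values. The same change of metric proves Pham's
bound on the mean distance for discrete systems in state-dependent
metrics.
\end{abstract}

\section{Introduction}

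A dynamical system is \emph{contracting} when it shrinks infinitesimal
displacements at a uniform rate in some metric. Such a system forgets
its initial condition exponentially fast~\cite{LS98}. This principle
has been carried over to systems with resets~\cite{ES06} and to It\^o
equations~\cite{PTS09}, where independent noises keep two trajectories
at a small but nonzero distance.

Pham~\cite{Pham08} combined these two extensions. His hybrid stochastic
contraction theorem bounds the mean square distance between two
trajectories of an It\^o equation subject to periodic noisy resets. His
proof imports the continuous theorem of~\cite{PTS09}, joins it to a
discrete theorem, and solves a recursion at the reset times. When the
continuous rate $\lambda$ is zero or negative, the proof
of~\cite{PTS09} has to be reopened, once for each case. Later work has
addressed state-dependent metrics~\cite{PS13,TC20} and tail
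bounds~\cite{JLC24,LJC24,LMYC26}, treating discrete and continuous time
separately. Related Lyapunov criteria for impulsive systems can be
found in~\cite{HLT08,WSTZ17}.

Here we divide the metric by
$\beta^{\lfloor t/\tau\rfloor}e^{-2\lambda t}$ \emph{before} taking any
expectation. In the new metric only the noise can increase the
distance, so the quantity to be bounded no longer appears in its own
growth estimate. One application of It\^o's formula and one expanded
square then prove the hybrid theorem for all signs of $\lambda$ at once.

The device itself is classical. It is the integrating factor of linear
impulsive inequalities~\cite{LBS89}, and time-weighted Lyapunov
functions with stopping arguments are standard in stochastic
stability~\cite{Kus67}. The closest uses we know are in the tail bounds
of Liu, Jafarpour and Chen~\cite{LJC24}, who rescale a discrete system
to Lipschitz constant one, and of Liu, Ma, Yu and Chen~\cite{LMYC26},
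who rescale a continuous system to rate zero. Our contribution is to let
a single rescaling, across flows and resets, replace the chain of
results behind the hybrid theorem, and to read off the exact constant.

Section~\ref{sec:discrete} treats the mean distance for discrete
systems in state-dependent metrics. Section~\ref{sec:hybrid}, which
does not depend on it, proves the hybrid theorem for state-independent
metrics and constant dwell-times, as in~\cite{Pham08}. It also shows
that the constants printed in~\cite{Pham08} for $\lambda\leq0$ need
correction. Section~\ref{sec:comments} compares the proofs and derives
the remaining bounds, section~\ref{sec:application} revisits Pham's
oscillator network, and section~\ref{sec:perspectives} discusses the
scope of the method.

\textbf{Notations} We write $\|\bfv\|_\bfM^2=\bfv^T\bfM\bfv$ and
$[x]^+=\max(x,0)$, and we order symmetric matrices as quadratic forms.
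A metric is a continuous field $\bfM=\bfTh^T\bfTh$ of positive definite
matrices on $\mathbb{R}^n$. The distance $d_\bfM$ is the infimum of the
$\bfM$-lengths of $C^1$ curves. All coefficients are measurable. The
maps $\bff,\bff_d,\bff_c$ are $C^1$ in the state, with Jacobians
$\bfJ,\bfJ_d,\bfJ_c$. ``Two trajectories'' means two adapted solutions
$\bfa,\bfb$, defined for all times and driven by independent copies of
the noise. Primes denote the noise of $\bfb$. The initial pair has an
arbitrary law and is independent of the noises.

\section{Discrete systems}
\label{sec:discrete}

The idea is easiest to see on the difference equation
\begin{equation}
\label{eq:difference}
\bfa_{k+1}=\bff(\bfa_k,k)+\sigma(\bfa_k,k)w_{k+1},
\end{equation}
where the $w_k\sim\mathcal{N}(\mathbf{0},\bfQ_k)$ are independent.

\begin{theorem}[Discrete stochastic contraction]
\label{theo:discrete}
Let $0<\beta<1$ and let $(\bfM_k)$ be metrics, possibly
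state-dependent. Suppose that for all $\bfa,\bfv,k$, with
$\bff,\bfJ,\sigma$ evaluated at $(\bfa,k)$,
\begin{description}
\item[\textbf{(H1)}] $\|\bfJ\bfv\|^2_{\bfM_{k+1}(\bff)}\leq
\beta\|\bfv\|^2_{\bfM_k(\bfa)}$,
\item[\textbf{(H2)}] $\E\,d_{\bfM_{k+1}}(\bff,\bff+\sigma w_{k+1})
\leq\sqrt C$.
\end{description}
Put $q=\sqrt\beta$ and $L=2\sqrt C/(1-q)$. For any two trajectories
and all $k\geq0$, the distance $D_k=d_{\bfM_k}(\bfa_k,\bfb_k)$ satisfies
\begin{equation}
\label{eq:discrete}
\E D_k\leq(1-q^k)L+q^k\,\E D_0\leq L+q^k\,\E[D_0-L]^+ .
\end{equation}
\end{theorem}

\textbf{Proof} Use the metrics $\beta^{-k}\bfM_k$, whose distances are
$q^{-k}d_{\bfM_k}$. By (H1), $\bff(\cdot,k)$ now lengthens no tangent
vector. It therefore lengthens no curve and increases no distance. Let
$\xi_j=d_{\bfM_j}(\bff(\bfa_{j-1},j-1),\bfa_j)$, and define $\xi_j'$ in
the same way from $\bfb$. On every sample path, the triangle inequality
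gives
\begin{equation}
\label{eq:path}
q^{-k}D_k\leq D_0+\sum_{j=1}^k q^{-j}(\xi_j+\xi_j').
\end{equation}
Since $w_j$ is independent of $\bfa_{j-1}$, (H2) gives
$\E\xi_j\leq\sqrt C$, and likewise for $\xi_j'$. Multiply
(\ref{eq:path}) by $q^k$ and take expectations. $\Box$

\textbf{Remarks} This is theorem~1 of~\cite{Pham08}. Hypothesis (H1) is
the condition $\lambda_{\max}(\bfF^T\bfF)\leq\beta$ on the generalized
Jacobian $\bfF=\bfTh_{k+1}\bfJ\bfTh_k^{-1}$. Hypothesis (H2) is printed
there without the expectation and with the index $k$; we have stated
the form that the original proof uses. If (H2) holds in root mean
square, Minkowski's inequality applied to (\ref{eq:path}) gives the
first bound in (\ref{eq:discrete}) for root mean squares as well.

\section{Hybrid systems}
\label{sec:hybrid}

Fix a dwell-time $\tau>0$. The state is reset at the times $k\tau$ and
diffuses in between:
\begin{align}
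\bfa(k\tau)&=\bff_d(\bfa(k\tau^-),k)+\sigma_d(\bfa(k\tau^-),k)w_k,
\label{eq:reset}\\
d\bfa&=\bff_c(\bfa,t)\,dt+\sigma_c(\bfa,t)\,dW.
\label{eq:flow}
\end{align}
The standard Wiener process $W$ and the vectors
$w_k\sim\mathcal{N}(\mathbf{0},\bfQ_k)$ are independent. The metric
$\bfM(t)$ is state-independent, uniformly positive definite and $C^1$
between resets, with one-sided limits at the resets. Trajectories and
metric are taken right-continuous. In particular time $0$ means $0^+$,
as in the proofs of~\cite{Pham08}.

\subsection{One proof for every sign of $\lambda$}

For $0<\beta<1$ and $\lambda\in\mathbb{R}$, define
$r=\beta e^{-2\lambda\tau}$ and, on the whole real line,
\[
\rho(t)=\beta^{\lfloor t/\tau\rfloor}e^{-2\lambda t},\qquad
h(s)=\int_0^s e^{-2\lambda v}\,dv .
\]

\begin{theorem}[Hybrid stochastic contraction]
\label{theo:hybrid}
Suppose that the following hold at every state.
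\begin{description}
\item[(i)] At each reset time $k\tau$,
\begin{gather*}
\bfJ_d^T\bfM(k\tau)\bfJ_d\leq\beta\,\bfM(k\tau^-),\\
\tr\left(\sigma_d^T\bfM(k\tau)\sigma_d\bfQ_k\right)\leq C_d .
\end{gather*}
\item[(ii)] Between resets,
\begin{gather*}
\dot\bfM+\bfM\bfJ_c+\bfJ_c^T\bfM\leq-2\lambda\bfM,\\
\tr\left(\sigma_c^T\bfM\sigma_c\right)\leq C_c .
\end{gather*}
\end{description}
For two trajectories, let $u(t)=\E\|\bfa(t)-\bfb(t)\|^2_{\bfM(t)}$. If
$r<1$, then for all $t\geq0$
\begin{equation}
\label{eq:main}
u(t)\leq K+\rho(t)\,u(0),
\end{equation}
where
\[
K=\frac{2\max\left\{C_d+\beta h(\tau)C_c,\
e^{-2\lambda\tau}C_d+h(\tau)C_c\right\}}{1-r}.
\]
\end{theorem}

\textbf{Proof} We may assume $u(0)<\infty$. Set
\[
\bfz=\bfa-\bfb,\qquad V(t)=\|\bfz(t)\|^2_{\bfM(t)}/\rho(t).
\]
For either map $\bff_d$ or $\bff_c$, one has
$\bff(\bfa)-\bff(\bfb)=\bar\bfJ\bfz$, where $\bar\bfJ$ is the average
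of its Jacobian over the segment $[\bfb,\bfa]$. The Jacobian conditions
in (i) and (ii) are convex, so these averages satisfy them too.

\emph{At a reset} $t=k\tau$, the vector $\bfz(t)$ is
$\bar\bfJ_d\bfz(t^-)$ plus two noise terms which, given the past, are
centred and independent. Expanding the square and using (i) and
$\rho(t)=\beta\rho(t^-)$, we get
\begin{equation}
\label{eq:jump}
\E V(k\tau)\leq\E V(k\tau^-)+\frac{2C_d}{\rho(k\tau)} .
\end{equation}

\emph{Between resets} $\dot\rho=-2\lambda\rho$. By It\^o's formula and
the trace bound in (ii), $V$ is a continuous local martingale plus a
drift of rate at most
\[
\frac{\bfz^T\big(\dot\bfM+\bfM\bar\bfJ_c+\bar\bfJ_c^T\bfM
+2\lambda\bfM\big)\bfz+2C_c}{\rho}\leq\frac{2C_c}{\rho}.
\]
Integrate from $k\tau$, where $V$ is right-continuous, and take
expectations along a localizing sequence of stopping times. As
$V\geq0$, Fatou's lemma yields
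\begin{equation}
\label{eq:drift}
\E V(t)\leq\E V(k\tau)+\int_{k\tau}^t\frac{2C_c}{\rho(v)}\,dv
\end{equation}
for $k\tau\leq t<(k+1)\tau$, and then also for $t=(k+1)\tau^-$.

\emph{Adding up} (\ref{eq:jump}) and (\ref{eq:drift}) from $0$ to $t$
gives $u(t)\leq\rho(t)u(0)+B(t)$, with
\begin{equation}
\label{eq:B}
B(t)=2C_d\sum_{0<j\tau\leq t}\frac{\rho(t)}{\rho(j\tau)}
+2C_c\int_0^t\frac{\rho(t)}{\rho(v)}\,dv .
\end{equation}
Extend the sum and the integral to $]-\infty,t]$, and let
$s=t-\tau\lfloor t/\tau\rfloor$. The last period $]t-\tau,t]$
contributes
\[
g(s)=2C_de^{-2\lambda s}+2C_c\big[h(s)+\beta(h(\tau)-h(s))\big].
\]
Each step back by one period multiplies the contribution by $r$, so
$B(t)\leq g(s)/(1-r)$. Since $e^{-2\lambda s}=1-2\lambda h(s)$, $g$ is
an affine function of the increasing function $h$. Hence
$g(s)\leq\max\{g(0),g(\tau)\}=(1-r)K$. $\Box$

\textbf{Remarks} In~\cite{Pham08} the Jacobian conditions are expressed
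through $\bfTh(k\tau^+)\bfJ_d\bfTh(k\tau^-)^{-1}$ and
$(\dot\bfTh+\bfTh\bfJ_c)\bfTh^{-1}$. Congruence by $\bfTh$ turns them
into the forms above. (The inverse in the first matrix is missing from
theorem~2 of~\cite{Pham08}, but is part of that paper's definition of
the generalized Jacobian.)

If the initial data are given before a reset at time $0$, use
(\ref{eq:jump}) for $k=0$ too. The extended sum already contains the
resulting term, so (\ref{eq:main}) also holds with $u(0^-)$ in place of
$u(0)$.

\subsection{Both parts contract}

Let $\lambda>0$. Then $r<\beta<1$ and $h(\tau)\leq1/(2\lambda)$, so
\[
K\leq\frac{2C_d+C_c/\lambda}{1-r}
\leq\frac{2\lambda C_d+(1-\beta)(1+\beta-r)C_c}
{\lambda(1-\beta)(1-r)} .
\]
The right-hand side is the constant $C_1$ of theorem~2
in~\cite{Pham08}, and the transient term there is exactly
$\rho(t)u(0)$. That theorem therefore follows in full.

\subsection{Only the resets contract}

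Let $\lambda\leq0$. When $r<1$, theorem~\ref{theo:hybrid} holds with
\begin{align*}
K&=\frac{2C_d+2\tau C_c}{1-\beta} &&(\lambda=0),\\
K&=\frac{2|\lambda|e^{2|\lambda|\tau}C_d+(e^{2|\lambda|\tau}-1)C_c}
{|\lambda|(1-r)} &&(\lambda<0).
\end{align*}
Moreover $\rho(t)\leq e^{2|\lambda|\tau}r^{\lfloor t/\tau\rfloor}$,
which is the transient factor in theorems~3 and~4 of~\cite{Pham08}. We
thus obtain both of those bounds, with $K$ in place of the printed
constants
\begin{align*}
C_2&=\frac{2C_d+2\beta(1-\beta)C_c\tau}{(1-\beta)^2},\\
C_3&=\frac{2|\lambda|C_d+(1-\beta)(1+\beta-r)e^{2|\lambda|\tau}C_c}
{|\lambda|(1-\beta)(1-r)} .
\end{align*}
The next statement shows that nothing is lost in this replacement. It
also proves the last assertion of Pham's theorem~4, that no finite
bound holds in general when $r\geq1$. The example is the
Ornstein--Uhlenbeck process of~\cite{PTS09} with resets added, a test
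case suggested in~\cite{Pham08}.

\begin{proposition}[Optimality]
\label{prop:sharp}
Let $0<\beta<1$, $\lambda\in\mathbb{R}$, $\tau>0$ and $C_c,C_d\geq0$.
There are a scalar system satisfying (i) and (ii) and two trajectories
with $u(0)=0$ such that
\begin{itemize}
\item $\limsup_{t\to\infty}u(t)=K$ if $r<1$;
\item $u(t)\to\infty$ if $r\geq1$ and $C_c+C_d>0$.
\end{itemize}
\end{proposition}

\textbf{Proof} Take $\bfM=1$, $\bfQ_k=1$, $a(0)=b(0)=0$ and
\begin{align*}
a(k\tau)&=\sqrt\beta\,a(k\tau^-)+\sqrt{C_d}\,w_k,\\
da&=-\lambda a\,dt+\sqrt{C_c}\,dW .
\end{align*}
Then $(a(t)-b(t))/\sqrt{\rho(t)}$ equals
\[
\sqrt{C_d}\sum_{0<j\tau\leq t}\frac{w_j-w_j'}{\sqrt{\rho(j\tau)}}
+\sqrt{C_c}\int_0^t\frac{d(W-W')}{\sqrt\rho}.
\]
Taking variances gives $u=B$. For $0\leq s<\tau$, the interval
$]0,k\tau+s]$ contains $k$ full periods counted from its right end, so
\[
u(k\tau+s)\geq g(s)(1+r+\dots+r^{k-1}).
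\]
If $r<1$, let $k\to\infty$, take the supremum over $s$ and compare with
(\ref{eq:main}). If $r\geq1$ and $C_c+C_d>0$, use
$g\geq\min\{g(0),g(\tau)\}>0$. $\Box$

\textbf{Remarks} For any parameter values at which $C_2$ or $C_3$ is a
valid constant, it is therefore at least $K$, and (\ref{eq:main})
implies the printed bound. However, the printed bounds are not always
valid. With $\tau=1$:
\begin{itemize}
\item $\lambda=0$, $\beta=1/4$, $C_c=1$, $C_d=0$ give $C_2=2/3$,
whereas $K=8/3$;
\item $\lambda=-\ln2$, $\beta=1/8$, $C_c=0$, $C_d=1$ give $C_3=32/7$,
whereas $K=16$.
\end{itemize}
In both examples the printed constant misses the growth of $u$ between
the last reset and the time $t$.

\section{Comments}
\label{sec:comments}

\subsection{What the change of metric saves}

The two local computations, It\^o's formula and the expanded square,
also underlie the earlier mean square
bounds~\cite{PTS09,Pham08,JLC24,LJC24}. The saving is in what follows
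them.

In the original metric, the drift estimate contains the term
$-2\lambda\|\bfz\|^2_\bfM$. Taking expectations then produces an
integral inequality with $u$ on both sides. For $\lambda>0$ its
coefficient is negative, and~\cite{PTS09} solves it with a special
Gronwall-type lemma, which requires the mean to be continuous in time.
For $\lambda<0$,~\cite{Pham08} uses the classical Gronwall lemma, and
$\lambda=0$ is a third case. Each case then has its own recursion at
the reset times, followed by an estimate for intermediate times. One
could merge the cases by quoting a comparison theorem for impulsive
differential inequalities~\cite{LBS89}, but that theorem and the
regularity of $u$ would then be part of the proof.

In the rescaled metric, the increments in (\ref{eq:jump}) and
(\ref{eq:drift}) are bounded by known numbers, and there is no
inequality left to solve. For the same reason Fatou's lemma suffices,
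so the global Lipschitz and growth conditions of~\cite{PTS09} are not
needed once the trajectories exist.

For theorem~\ref{theo:discrete} the gain is more modest. The comparison
of curve lengths and the triangle inequality are those
of~\cite{LS98,Pham08}. The pathwise sum (\ref{eq:path}) only removes
the conditioning on the initial state and the shifted recursion.

\subsection{Discrete mean square bounds and noise-free trajectories}

Consider (\ref{eq:difference}) with state-independent, uniformly
positive definite metrics. Assume (H1) and
$\tr(\sigma^T\bfM_{k+1}\sigma\bfQ_{k+1})\leq C$. This is the hybrid
system with $\tau=1$, $\bff_c=\mathbf{0}$, $\sigma_c=0$, $\lambda=0$
and $\bfM(t)=\bfM_{\lfloor t\rfloor}$. Formula (\ref{eq:B}) gives
\[
u(k)\leq\frac{2C}{1-\beta}
+\beta^k\,\E\left(\|\bfa_0-\bfb_0\|^2_{\bfM_0}-\frac{2C}{1-\beta}\right),
\]
which implies the discrete mean square bound of~\cite{Pham08}.

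If $\bfb$ is noise-free, only one noise term enters (\ref{eq:jump}) and
(\ref{eq:drift}), so $B$ and $K$ are halved. In particular $2C$ becomes
$C$ in the last display. Bounding the parenthesis by its positive part
then gives corollary~1 of~\cite{Pham08} in this setting.

\section{Application: oscillators with discrete couplings}
\label{sec:application}

The synchronization estimate of~\cite{Pham08} was derived from $C_3$,
so we derive a replacement. The network, adapted there
from~\cite{PS07}, has three planar states $\bfx_i$, indexed modulo~3:
\begin{align*}
d\bfx_i&=\bff(\bfx_i)\,dt+\tfrac{\sigma_c}{\sqrt2}\,dW_i,\\
\bfx_i(k\tau)&=(1-\gamma)\bfx_i(k\tau^-)\\
&\quad+\gamma\bfR\big(\bfx_{i+1}(k\tau^-)
+\tfrac{\sigma_d}{\sqrt2}w_{k,i}\big).
\end{align*}
Here $0<\gamma<1$, $\bfR$ is the rotation by $2\pi/3$, and
$\bff(\bfv)=(1-\|\bfv\|^2)\bfv+\bfv^\perp$, where $\bfv^\perp$ is
$\bfv$ rotated by $\pi/2$. We take all the noises to be standard and
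independent.

Let $(\bfP\bfx)_i=\bfR\bfx_{i+1}$ and $\bfz=\bfx-\bfP\bfx$. The defect
of phase-locking is $\delta=\|\bfz\|^2$. The proof of
theorem~\ref{theo:hybrid} uses only the drift, reset and noise bounds
for $\bfz$, which we check directly with $\bfM=\bfI$.

The field $\bff$ commutes with $\bfR$, and the symmetric part of its
Jacobian is $(1-\|\bfv\|^2)\bfI-2\bfv\bfv^T\leq\bfI$. Each of the three
blocks of $\bfz$ receives noise of total variance $2\sigma_c^2$ per
unit time. The drift of $\delta$ is thus at most $2\delta+6\sigma_c^2$.

A reset maps $\bfz$ to $(1-\gamma)\bfz+\gamma\bfP\bfz$ plus a centred
noise of total variance $6\gamma^2\sigma_d^2$. As $\bfP$ is orthogonal
and $\bfP^3=\bfI$, we have $(\bfI+\bfP+\bfP^T)\bfz=\mathbf{0}$, hence
$\bfz^T\bfP\bfz=-\delta/2$. The noise-free part of the reset therefore
multiplies $\delta$ by $\beta=1-3\gamma+3\gamma^2$.

So (\ref{eq:jump}) and (\ref{eq:drift}) hold with $\lambda=-1$,
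$C_c=3\sigma_c^2$ and $C_d=3\gamma^2\sigma_d^2$. Under Pham's condition
$\beta e^{2\tau}<1$,
\[
\E\delta(t)\leq
\frac{6\gamma^2\sigma_d^2e^{2\tau}+3\sigma_c^2(e^{2\tau}-1)}
{1-\beta e^{2\tau}}+\rho(t)\,\E\delta(0).
\]
For the values $\gamma=0.2$, $\tau=0.1$, $\sigma_c=0.1$ and
$\sigma_d=0.05$ simulated in~\cite{Pham08}, the constant is about
$0.020$.

\section{Perspectives}
\label{sec:perspectives}

Equal spacing of the resets was used only to sum (\ref{eq:B}). For
deterministic reset times $0<t_1<t_2<\cdots$ tending to infinity, the
bound $u(t)\leq\rho(t)u(0)+B(t)$ holds with the same proof. One
replaces $j\tau$ by $t_j$, and $\lfloor t/\tau\rfloor$ by the number of
resets in $]0,t]$. Two extensions lie outside the present argument:
\begin{itemize}
\item hybrid systems in state-dependent metrics, where the squared
distance is no longer a quadratic form in $\bfa-\bfb$;
\item resets triggered by the state, where the two trajectories need
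not jump at the same times.
\end{itemize}

\end{document}
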